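# The Cost of Unseen Classes: Minimax Error of Sparse Output Codes, with Application to All-Pairs Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero entry in an error-correcting output code (ECOC) hides a class from a binary classifier during training. We determine what this costs when $K$ classes are linearly separable in $\mathbb R^d$. Suppose that there are $N$ training examples, that each classifier sees at most $s$ classes, and that $d$ exceeds a constant multiple of $\min\{s,\log K\}$. The best achievable worst-case error is then $\Theta(\min\{1,K^2d/(sN)\})$, while a single multiclass support vector machine achieves $Kd/N$. The lower bound holds for all matrices, all binary learners, all loss-based decoders of real scores and all decoders of hard decisions. It is attained by the $\alpha$ vs. $\alpha$ matrix with Hamming decoding. In particular, all-pairs needs on the order of $K$ times more data than the multiclass machine, however its classifiers are trained. For loss-based decoding, a gap polynomial in $K$ remains even when the margin is a constant.

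**Keywords:** Error-correcting output codes, all-pairs ECOC matrix, unseen classes, sample complexity

## 1. Introduction

A problem with many classes can be solved by one multiclass machine (Crammer and Singer, 2002), or it can be split into binary problems according to an ECOC matrix (Dietterich and Bakiri, 1995, Allwein et al., 2000). Matrices with many zeros, such as all-pairs, are attractive because each binary problem involves a small part of the data (Fürnkranz, 2002). Experiments usually find little difference in accuracy between these approaches (Hsu and Lin, 2002, Rifkin and Klautau, 2004). On the other hand, the zeros leave most classes *unseen* by each classifier, and this has long been suspected of causing harm (Hastie and Tibshirani, 1998).

Most of the theory relates the multiclass error, or regret, to that of the binary classifiers (Guruswami and Sahai, 1999, Allwein et al., 2000, Beygelzimer et al., 2009). Klautau et al. (2003) obtained such bounds for the $\alpha$ vs. $\beta$ matrices. When $\alpha=\beta=s/2$, their bound multiplies the binary error by a factor of order $K/s$. Relative bounds cannot say which matrix needs more data, because the binary problems change with the matrix (see also Beygelzimer et al., 2015).

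The closest earlier result is by Daniely et al. (2012). They showed that, up to logarithmic factors, all-pairs combinations of halfspaces have Natarajan dimension $K^2d$, and linear machines have dimension $Kd$. The first family is larger, so this does not settle what happens on data that a linear machine fits. On such data the $\binom K2$ boundaries are strongly dependent. A well-designed binary learner might exploit this, for example through its votes on instances of unseen classes, and the decoder might pool the evidence.

We show that in the worst case this cannot be done. The minimax error of ECOCs whose classifiers see $s$ classes is of order $K^2d/(sN)$. Thus the factor $K/s$ of Klautau et al. (2003) is a real statistical cost, and their matrices with Hamming decoding are optimal at every sparsity. The lower bound allows arbitrary learners, and it allows the scheme to be tuned on the whole training set. Its hard distributions have a small margin, so we also prove a weaker separation with a margin independent of $K$.

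Learners that see a single class were studied by Goldberg (2006). Lower bounds for learning halfspaces with limited memory or interaction were given by Dagan et al. (2019), who also place examples on a hidden hyperplane, and by Dagan and Feldman (2020). Our setting differs in that the classifiers have overlapping training sets and return real numbers of unlimited precision.

Section 2 fixes the model. Section 3 proves the matching bounds, Section 4 treats a fixed margin, and Section 5 concludes.

## 2. Background on ECOC

The training set consists of $N\ge1$ independent examples $(\mathbf x,y)\in\mathbb R^d\times\{1,\dots,K\}$ with a common distribution. The distribution is *linearly separable* if there are $\mathbf w_1,\dots,\mathbf w_K$ such that, almost surely, $(\mathbf w_y-\mathbf w_k)\cdot\mathbf x>0$ for all $k\ne y$. It has *margin* $\gamma$ if these differences are at least $\gamma\sup\|\mathbf x\|\max_k\|\mathbf w_k\|$. We write $\overline\varepsilon_K$ for the probability of misclassifying a fresh example, averaged over the training set and any randomization.

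A matrix $\mathbf M\in\{-1,0,1\}^{K\times B}$ is *$s$-sparse* if each set $S_b=\{k:\mathbf M(k,b)\ne0\}$ has at most $s$ elements. We assume $2\le s\le K$. The $\alpha$ vs. $\beta$ matrix has one column for each way of opposing $\alpha$ classes to $\beta$ others. All-pairs is the case $\alpha=\beta=1$.

The *score* $f_b(\mathbf x)$ may be any measurable real function of $\mathbf x$, of the sequence of training examples with labels in $S_b$, and of a random seed shared by the whole scheme. The learner may differ between columns, and it may use the original labels of the examples it sees.

A *loss-based* decoder returns the class $k$ that minimizes

$$\sum_{b=1}^B L\big(f_b(\mathbf x)\mathbf M(k,b)\big),\tag{1}$$

for a measurable $L:\mathbb R\to\mathbb R$. Ties are broken by an ordering of the classes, which may depend on the seed. Hamming decoding is the case $L(z)=(1-\operatorname{sign}z)/2$.

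More generally, a *threshold decoder* returns an arbitrary function of the seed and of the outcomes of finitely many tests $\sum_b\ell_b(f_b(\mathbf x))>0$. Each test has its own measurable real functions $\ell_b$. This includes the loss-based decoders. It also includes every function of hard or quantized decisions, such as *elimination* (Kreßel, 1999, Platt et al., 2000). Some restriction on decoders of real scores is necessary, since one real number can encode a training set.

Finally, an *$s$-sparse scheme* is a finite list of $J$ ECOCs with $s$-sparse matrices and threshold decoders, together with any rule that selects one of them after seeing the entire training set. This covers the choice of kernel parameters from a grid, or of a matrix from a finite family.

The letter $c$ denotes positive absolute constants.

## 3. Bounds on the K-ary Error

We begin with the upper bound, which combines known tools. We then construct distributions whose boundaries can be recovered from all the classes together, but not from any $s$ of them. The main step is to show that a decoder cannot assemble the partial information.

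### 3.1 Upper Bound for Hamming Decoding and α vs. α Matrix

**Theorem 1** Let $\alpha=\lfloor s/2\rfloor$. There is a learner for which the $\alpha$ vs. $\alpha$ matrix with Hamming decoding achieves

$$\overline\varepsilon_K\le\frac{6K^2d}{sN}$$

on every linearly separable distribution. A learner that uses only the binary labels $\mathbf M(y,b)$ achieves $O(K^2d\log s/(sN))$.

**Proof** The first step is the bound of Klautau et al. (2003, Equation 4). All rows have equally many zeros, and any two have opposite nonzero entries in $\rho_1=2\alpha^2B/(K(K-1))$ columns. If $t$ classifiers disagree with nonzero entries of the correct row, then at least $\rho_1-t$ disagree with nonzero entries of any other row. A decoding error therefore requires $t\ge\rho_1/2$. By Markov's inequality,

$$\overline\varepsilon_K\le\frac{K^2}{\alpha^2}\max_b\Pr\big(y\in S_b,\ f_b(\mathbf x)\ne\mathbf M(y,b)\big).\tag{2}$$

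For column $b$, minimize $\sum_{k\in S_b}\|\mathbf w_k\|^2$ subject to $(\mathbf w_y-\mathbf w_k)\cdot\mathbf x\ge1$ for all examples seen and all $k\in S_b\setminus\{y\}$. Output the matrix entry of the predicted class.

Consider this program on $N+1$ examples. Its solution is a nonnegative combination of the normals of active constraints. By Carathéodory's theorem, $2\alpha d$ of them suffice (compare Daniely and Shalev-Shwartz, 2014). Removing an example that contributes none of these leaves the solution unchanged, so that example is predicted correctly from the others. By symmetry, the probability in Equation (2) is at most $2\alpha d/(N+1)$. Since $\alpha\ge s/3$, the first claim follows.

The binary labels of $n\ge2d$ instances are determined by the signs of $\alpha^2n$ linear forms in $2\alpha d$ weights. There are at most $(e\alpha n/d)^{2\alpha d}$ such sign patterns, so the binary problem has VC dimension $O(sd\log s)$. The one-inclusion predictor makes at most that many leave-one-out errors on any realizable sample (Haussler et al., 1994). This gives the second claim. □

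For $s=2$, the first learner is the hard-margin support vector machine (SVM) without a bias term. Applied once to all $K$ classes, the same program is the multiclass SVM, and the same argument bounds its error by $Kd/(N+1)$.

### 3.2 A Family of Hard Distributions

Assume $d\ge16$, and let

$$u=\lfloor(d-10)/6\rfloor\ge d/21,\qquad r=3u+2.$$

Split the classes into $\mathcal L=\{1,\dots,\lfloor K/2\rfloor\}$ and its complement $\mathcal R$. The confusable pairs will be the edges of a bipartite multigraph between $\mathcal L$ and $\mathcal R$. Call it *admissible* if, for every set $T$ of at most $s$ classes, each edge meeting $T$ can be assigned to one of its endpoints so that no class receives more than $u$ edges.

**Lemma 2** There is an admissible multigraph with $m\ge c\,uK^{2-1/u}/s$ edges. If $u\ge s$, the complete bipartite multigraph of multiplicity $\lfloor u/s\rfloor$ is admissible, and it has $m\ge c\,uK^2/s$ edges.

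**Proof** For the second claim, assign each edge meeting $T$ so that its other endpoint is in $T$. A class then receives at most $s\lfloor u/s\rfloor$ edges.

For the first claim, let $m_0=u|\mathcal L||\mathcal R|(8K)^{-1/u}/(es)$. If $m_0<1$, a single edge suffices. Otherwise draw $m=\lfloor m_0\rfloor$ edges independently and uniformly.

Fix $T'\subseteq W$ with $|T'|\le s$ and $|W|=w\ge1$. An edge lies inside $W$ and meets $T'$ with probability at most $sw/(|\mathcal L||\mathcal R|)$. The probability that at least $uw$ edges do so is at most

$$\left(\frac{ems}{u|\mathcal L||\mathcal R|}\right)^{uw}\le(8K)^{-w}.$$

There are at most $(2K)^w$ pairs $(T',W)$, and $\sum_{w\ge1}4^{-w}<1$. Hence some multigraph avoids all these events. Hall's theorem, with $u$ slots at each class, shows that it is admissible. □

Fix such a multigraph, taking the complete one when $u\ge s$. Let $\theta=(\theta_1,\dots,\theta_K)\in\mathbb R^{Kr}$ be standard normal. For each edge $e=(k,l)$, with $k\in\mathcal L$, independently draw standard normal vectors $\mathbf a,\mathbf a'\in\mathbb R^r$ and a uniform sign $\chi_e$. The *row* of $e$ is the vector $\mathbf a_e\in\mathbb R^{Kr}$ that has $\mathbf a$ in block $k$, $\mathbf a'$ in block $l$, and zeros elsewhere. For $0<\eta\le1/2$ to be chosen later, define

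$$\mathbf x_e=(1,k,k^2,l,l^2,\mathbf a,\mathbf a',z),\qquad z=\mathbf a_e\cdot\theta-\eta\chi_e.$$

This vector has $2r+6\le d$ coordinates, and we pad it with zeros. Its label is $k$ if $\chi_e=1$, and $l$ otherwise. Give each $\mathbf x_e$ probability

$$\pi=1/\max\{m,2N\}.$$

Put the remaining probability on $(1,1,1,K+1,(K+1)^2,0,\dots,0)$, with label 1.

To check separability, let $\Lambda$ be one plus the sum of the squares of all the normal variables. Consider the scores

$$-7\Lambda(k-i)^2+\mathbf a\cdot\theta_i-z\quad(i\in\mathcal L),\qquad -7\Lambda(l-i)^2-\mathbf a'\cdot\theta_i\quad(i\in\mathcal R),$$

which are linear in the instance. At $\mathbf x_e$, the score of $k$ minus that of $l$ is $\eta\chi_e$. Both scores are at least $-3\Lambda$, and all others are at most $-4\Lambda$. The extra point is also labeled correctly. Instances and weights have norm $O(K^2\Lambda)$, so the margin is at least

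$$c\,\eta/(K^4\Lambda^2).\tag{3}$$

Each example $\mathbf x_e$ gives one linear equation for $\theta$. We need the equations of any $s$ classes to be independent, even after tripling their number.

A *pattern* consists of an edge $e^*$ and disjoint edge sets $E_1,\dots,E_K$ that avoid $e^*$, where all edges of $E_k$ meet $k$. Given a pattern, let $A_k$ be a random matrix with one independent row for each edge of $E_k$. For $|T|\le s$, let $C_T$ stack two independent rows for $e^*$ and three independent copies of $A_k$ for each $k\in T$. Define

$$\kappa(C)=\frac{\max\{1,\|C\|\}}{\min_{\|\mathbf v\|=1}\|C^{\top}\mathbf v\|},\qquad \psi(t)=\max\Pr\big(\kappa(C_T)>t\big),$$

where the maximum is over the finitely many patterns and sets $T$.

**Lemma 3** We have $\psi(t)\to0$ as $t\to\infty$. If $u\ge s$, then $\psi(3t^6)\le3Kr^2/t$ for all $t\ge1$.

**Proof** By admissibility, the rows of $C_T$ can be assigned to endpoints so that each class receives at most $3u+2=r$ rows. Give each row its own column in the block of that class. The determinant of the resulting square submatrix is a nonzero polynomial in the normal variables. Hence $\kappa(C_T)<\infty$ almost surely, which proves the first claim.

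For $u\ge s$, use the following assignment. An edge with exactly one endpoint in $T$ goes to its other endpoint. Any other edge goes to its endpoint in $\mathcal L$. Write the square submatrix as $G+G'$, where $G$ is its block-diagonal part. The blocks of $G$ are square standard normal matrices of size at most $r$.

The classes in $T\cap\mathcal R$ receive no rows. So each nonzero block of $G'$ leads from a class outside $T$ to one in $T\cap\mathcal L$, except possibly for one block, due to $e^*$, between two classes outside $T$. It follows that $(G^{-1}G')^3=0$.

If $\|G^{-1}\|\le t$ and $\|C_T\|_F\le t$, then $\|(G+G')^{-1}\|\le t(1+t^2+t^4)$, and so $\kappa(C_T)\le3t^6$. In a square normal block, the distance from each row to the span of the others is distributed as $|N(0,1)|$. The columns of the inverse have the reciprocal lengths. Thus $\Pr(\|G^{-1}\|>t)\le Kr^{3/2}/t$. Markov's inequality gives $\Pr(\|C_T\|_F>t)\le2Kr^2/t^2$. Adding the two probabilities proves the second claim. □

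### 3.3 Bounds on the Sensitivity of Threshold Tests

A small change in $\theta$ reverses the label of a test instance. We now show that threshold tests cannot detect such a change. The proof removes one class at a time by duplicating its data. This use of the Cauchy–Schwarz inequality follows Babai et al. (1992) and Conlon et al. (2015). Their arguments concern products of functions, and two further ingredients are needed here: one for thresholds of unbounded real sums, and one for exact linear equations.

An *orthant* with corner $\mathbf t\in\mathbb R^p$ is a set $I_1\times\dots\times I_p$, where each $I_i$ is $(t_i,\infty)$, $[t_i,\infty)$ or $\mathbb R$. We call these $3^p$ choices *shapes*. For probability measures, let $\Delta(P,P')$ be the supremum of $|P(O)-P'(O)|$ over orthants $O$.

**Lemma 4** Let $P,P'$ be distributions on $\mathbb R^p$, let $P_i$ be the marginals of $P$, and let $Q_1,\dots,Q_p$ be distributions on $\mathbb R$. Draw $t_i\sim Q_i$ independently, and put $v=\mathbb E\sum_O(P(O)-P'(O))^2$, with the sum over the $3^p$ orthants with corner $\mathbf t$. For every integer $q\ge1$,

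$$\Delta(P,P')\le\frac{2p}q+2\sum_i\Delta(P_i,Q_i)+\sqrt{q^pv}.$$

**Proof** Fix an orthant $O=\prod I_i$, and draw $q$ independent points from each $Q_i$. Let $I_i^-$ be the closed half-line starting at the smallest drawn point in $I_i$, or the empty set if there is none. Let $I_i^+$ be the open half-line starting at the largest drawn point outside $I_i$, or $\mathbb R$ if there is none. The products satisfy $O^-\subseteq O\subseteq O^+$, so

$$|P(O)-P'(O)|\le\sum_iP_i(I_i^+\setminus I_i^-)+\max_\pm|P(O^\pm)-P'(O^\pm)|.$$

A further point from $Q_i$ falls in $I_i^+\setminus I_i^-$ only if, among all $q+1$ points, it is the unique smallest in $I_i$ or the unique largest outside $I_i$. This has probability at most $2/(q+1)$. Replacing $Q_i$ by $P_i$ adds at most $2\Delta(P_i,Q_i)$.

Each of $O^\pm$ is empty or has one of the $q^p$ grid points as its corner. Hence the square of the last term has expectation at most $q^pv$. Taking expectations gives the lemma. □

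For $\vartheta\in\mathbb R^{Kr}$, let $D_k(\vartheta)=(A_k,A_k\vartheta)$ be the *data* of class $k$. Let $\Pi_C$ be the orthogonal projection onto $\ker C$. For a random element $Z$ and a constant $\tau>0$, we say that $\theta$ is *$(C,\tau)$-normal given $Z$* if $C$ is a function of $Z$ and the conditional law of $\theta$ is normal with covariance $\tau^2\Pi_C$. The conditional mean is arbitrary.

Let $|T|=s-j$. An *event of order $j$ with $p$ tests* is an intersection of at most $p$ conditions $\Phi_i>0$ or $\Phi_i\ge0$, where

$$\Phi_i=\sum_{S\cap T=\emptyset,\ |S|\le j}\phi_{i,S}\big(Z,(D_k)_{k\in S}\big)$$

and the $\phi_{i,S}$ are measurable real functions. The matrices $A_k$ in this expression are always independent of each other and of $(Z,\theta)$. We write $\mathcal E(\vartheta)$ for the event evaluated at $D_k=D_k(\vartheta)$. Define

$$\Omega_j(p,\delta)=\sup\big|\Pr\mathcal E(\theta+\xi)-\Pr\mathcal E(\theta)\big|.$$

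The supremum is over all patterns, sets $T$ and such events, and over all $(Z,\theta,\xi)$ for which:

- $\theta$ is $(C,\tau)$-normal given $Z$, with $C$ distributed as $C_T$;
- $\xi$ is a function of $Z$, with $\|\xi\|\le\delta\tau$.

The shift $\xi$ need not lie in $\ker C$, so the conditional laws of $\theta$ and $\theta+\xi$ may be mutually singular. Events of order zero ignore the data, so $\Omega_0=0$. Put

$$\omega_j(p,\delta)=\psi(\delta^{-1/2})+\sqrt\delta+\Omega_j(p,\sqrt\delta).$$

**Lemma 5** Let $\theta$ be $(C,\tau)$-normal given $Z$, where $C$ may have no rows. Let $H$ be independent of $(Z,\theta)$, and suppose that the matrix $C^+$ stacking $C$ and $H$ is distributed as $C_T$, with $|T|=s-j$. Let $\mathbf b$ be a function of $(Z,H)$ with $\|\mathbf b\|\le\delta\tau\max\{1,\|C^+\|\}$. Let $\mathcal E(\mathbf z,\vartheta)$ be an event of order $j$ with $p$ tests, whose summands may depend on $(Z,H,\mathbf z)$ and whose matrices $A_k$ are independent of $(Z,H,\theta)$. Then

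$$\big|\Pr\mathcal E(H\theta+\mathbf b,\theta)-\Pr\mathcal E(H\theta,\theta)\big|\le\omega_j(p,\delta).$$

**Proof** If $\kappa(C^+)\le\delta^{-1/2}$, let $\zeta$ be the shortest solution of $C\zeta=0$, $H\zeta=\mathbf b$. Otherwise let $\zeta=0$. In both cases $\|\zeta\|\le\tau\sqrt\delta$. Replacing $H\theta+\mathbf b$ by $H(\theta+\zeta)$ changes the probability by at most $\psi(\delta^{-1/2})$.

Since $\zeta\in\ker C$, the laws of $\theta+\zeta$ and $\theta$ given $(Z,H)$ have total variation distance at most $\|\zeta\|/\tau$. Hence $\Pr\mathcal E(H(\theta+\zeta),\theta)$ is within $\sqrt\delta$ of $\Pr\mathcal E(H\theta,\theta-\zeta)$.

Finally, $\theta$ is $(C^+,\tau)$-normal given $(Z,H,H\theta)$. By the definition of $\Omega_j$, the last probability is within $\Omega_j(p,\sqrt\delta)$ of $\Pr\mathcal E(H\theta,\theta)$. □

**Lemma 6** For all $0\le j\le s$ and $p\ge1$, we have $\omega_j(p,\delta)\to0$ as $\delta\to0$. If $u\ge s$, then $\omega_j(p,\delta)\le(Kr)^a\delta^{1/a}$ for $0<\delta\le1$, where $a$ depends only on $j$ and $p$.

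**Proof** The case $j=0$ follows from Lemma 3. Let $j\ge1$ and $\delta\le1/8$. Put

$$\lambda=\delta^{2/3},\qquad\delta_1=2\delta^{1/3},\qquad\omega=\omega_{j-1}(2p,\delta_1).$$

We show that, for every integer $q\ge1$,

$$\Omega_j(p,\delta)\le8pK\left(\frac1q+Kr\lambda+\sqrt{(3q)^p\omega}\right).\tag{4}$$

*Reduction to one class.* Change $D_k(\theta)$ to $D_k(\theta+\xi)$ for one class at a time. Since $D_i(\theta+\xi)$ is a function of $Z$ and $D_i(\theta)$, earlier changes can be absorbed into the summands. It therefore suffices to bound the effect of shifting a single class $k\notin T$, and to multiply by $K$.

Let $W$ consist of $Z$, $\theta$ and the matrices of the other classes. With $W$ fixed, regard $\Phi=(\Phi_1,\dots,\Phi_p)$ as a function of the data of class $k$. Let $P_\vartheta$ be the law of $\Phi(A_k,A_k\vartheta)$. The effect of the shift is at most $\mathbb E\,\Delta(P_\theta,P_{\theta+\xi})$.

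*A second-moment estimate.* Suppose that $\tilde Z$ extends $Z$, that $(\tilde Z,\theta)$ is independent of the matrices in $\Phi$, and that $\theta$ is $(C,\tilde\tau)$-normal given $\tilde Z$. Let $\tilde\xi$ be a function of $\tilde Z$ with $\|\tilde\xi\|\le\delta_1\tilde\tau$. Let $A^0$ be a fresh copy of $A_k$, and let $D^1,\dots,D^p$ be data for class $k$ that are functions of $(\tilde Z,A^0,A^0\theta)$. If $O$ has a fixed shape and corner $(\Phi_i(D^i))_{i\le p}$, we claim that

$$\mathbb E\big(P_{\theta+\tilde\xi}(O)-P_\theta(O)\big)^2\le3\omega.\tag{5}$$

Take two more fresh copies $A',A''$. The left side equals $F_{11}-F_{10}-F_{01}+F_{00}$, where

$$F_{\epsilon\epsilon'}=\Pr\Big(\Phi\big(A',A'(\theta+\epsilon\tilde\xi)\big)\in O,\ \ \Phi\big(A'',A''(\theta+\epsilon'\tilde\xi)\big)\in O\Big).$$

Each of the at most $2p$ conditions compares two values of some $\Phi_i$ that differ only in the data of class $k$. The summands that do not involve $k$ cancel. Each remaining summand involves at most $j-1$ classes outside $T\cup\{k\}$.

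Lemma 5 therefore applies to the set $T\cup\{k\}$, with $H$ stacking $A^0,A',A''$ and $\mathbf b=(0,\epsilon A'\tilde\xi,\epsilon'A''\tilde\xi)$. It gives $|F_{\epsilon\epsilon'}-F_{00}|\le\omega$, which proves Equation (5).

*The marginals.* Lemma 4 needs $p$ independent corner coordinates. Generating all of them from $\theta$ would reveal too many equations, so we generate them from a noisy version of $\theta$.

Given $Z$, draw $\mathbf g\sim N(0,\Pi_C)$ independently of everything else. Put $\theta^\circ=\theta+\lambda\tau\mathbf g$, and let $Q_i$ be the $i$th marginal of $P_{\theta^\circ}$.

Apply Equation (5) with $\tilde Z=(Z,\mathbf g)$, $\tilde\tau=\tau$ and $D^i=(A^0,A^0\theta)$, using shapes that restrict only coordinate $i$. Take $\tilde\xi=\lambda\tau\mathbf g$ if $\|\mathbf g\|^2\le1/\lambda$, and $\tilde\xi=0$ otherwise. Then $\|\tilde\xi\|\le\delta_1\tau$, and the second case has probability at most $Kr\lambda$.

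Given $(W,\mathbf g)$, the corner coordinate has exactly the law $(P_\theta)_i$. Lemma 4 in dimension one and Jensen's inequality give

$$\mathbb E\,\Delta\big((P_\theta)_i,Q_i\big)\le Kr\lambda+\frac2q+3\sqrt{q\omega}.\tag{6}$$

*The joint law.* Take fresh copies $A^1,\dots,A^p$, and let $D^i=(A^i,A^i\theta^\circ)$. Given $\tilde Z=(Z,\theta^\circ,A^1,\dots,A^p)$, the vector $\theta$ is $(C,\tilde\tau)$-normal with

$$\tilde\tau=\tau\lambda/\sqrt{1+\lambda^2}\ge\tau\lambda/2.$$

Hence $\|\xi\|\le\delta_1\tilde\tau$, and Equation (5) holds with $\tilde\xi=\xi$ for all $3^p$ shapes. Given $(W,\mathbf g)$, the corner coordinates are now independent with laws $Q_i$. Lemma 4 and Equation (6) yield

$$\mathbb E\,\Delta(P_\theta,P_{\theta+\xi})\le\frac{2p}q+2p\left(Kr\lambda+\frac2q+3\sqrt{q\omega}\right)+\sqrt{3(3q)^p\omega}.$$

This implies Equation (4).

*Induction.* By the hypothesis for $j-1$, we have $\omega\to0$ as $\delta\to0$. Letting first $\delta\to0$ and then $q\to\infty$ shows that $\Omega_j(p,\delta)\to0$. Lemma 3 then gives the first claim.

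For the second claim, choose $q=\lceil\omega^{-1/(p+2)}\rceil$ when $\omega\le1$. Equation (4) bounds $\Omega_j(p,\delta)$ by $K(Kr\lambda+\omega^{1/(p+2)})$ times a constant depending on $p$. This bound is trivial when $\omega>1$. Substitute the hypothesis for $j-1$ and the polynomial bound on $\psi$ from Lemma 3. The result has the stated form for a larger $a$, which we take large enough to cover $\delta>1/8$ as well. □

### 3.4 Lower Bound for Any Sparse Matrix

**Theorem 7** Let $d\ge16$. For every $s$-sparse scheme and every $N$, there is a linearly separable distribution in $\mathbb R^d$ on which

$$\overline\varepsilon_K\ge c\min\left\{1,\ K^{-21/d}\,\frac{K^2d}{sN}\right\}.$$

If $d\ge6s+10$, the factor $K^{-21/d}$ can be omitted. If in addition the $J$ decoders are loss-based, the distribution can be taken to have margin at least $(JKd)^{-a}$, where $a$ depends only on $s$.

**Proof** Draw the distribution as in Section 3.2. The test instance is some $\mathbf x_{e^*}$ whose edge is absent from the training set with probability at least $m\pi(1-N\pi)\ge m\pi/2$.

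Condition on such an edge $e^*=(k,l)$, on the seed, on which point is drawn at each training position, and on the signs of the sampled edges. Let $E_i$ be the set of sampled edges with label $i$. This defines a pattern. The conditioning does not affect $\theta$ or the rows, and the examples of class $i$ are a function of $D_i(\theta)$. Write $D=(D_i(\theta))_{i\le K}$. The row and the sign $\chi$ of $e^*$ are independent of $(\theta,D)$.

For the $h$th ECOC in the list, let $\mathcal E_h$ be the event that it outputs $k$. For a loss-based decoder, use instead the event that Equation (1), with its tie-breaking order, prefers $k$ to $l$. In either case, $\mathcal E_h$ is a disjoint union of at most $2^p$ events of order $s$ with $p$ tests. Here $p$ bounds the number of tests of the decoders, and $p=1$ suffices for loss-based ones.

Given $(\theta,D)$, this ECOC is correct with probability at most $1/2+g_h$, where

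$$g_h=\mathbb E\big[\chi\,\mathbf 1_{\mathcal E_h}\mid\theta,D\big].$$

Draw two test instances for $e^*$, with independent rows and independent signs $\chi_1,\chi_2$. Then

$$\mathbb E\,g_h^2=\mathbb E\big[\chi_1\chi_2\,\mathbf 1\{\mathcal E_h\text{ holds for both instances}\}\big].$$

Let $H$ stack the two rows, so that $H$ is distributed as $C_\emptyset$. The two instances are determined by $H$ and $H\theta-\eta(\chi_1,\chi_2)$. The event in the last display is a disjoint union of at most $4^p$ events of order $s$ with $2p$ tests.

Fix the signs and apply Lemma 5, with $C$ empty, $\tau=1$ and $\mathbf b=-\eta(\chi_1,\chi_2)$. Each of these events has probability within $\omega_s(2p,2\eta)$ of a number that does not depend on the signs. Since $\chi_1\chi_2$ has mean zero,

$$\mathbb E\max_h g_h^2\le J\,4^p\,\omega_s(2p,2\eta).$$

By Lemma 6, we can choose $\eta$ so that the right side is at most $1/400$. This choice depends only on $K,d,s,p$ and $J$, and not on the learners.

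The selected index $h$ is a function of $D$. So the conditional error probability is at least $1/2-1/20$. Averaged over the family, the probability of an error on one of the points $\mathbf x_e$ is therefore at least $9m\pi/40$.

For each member of the family this probability is at most $m\pi$. By Markov's inequality, the members with $\Lambda>40\,\mathbb E\Lambda$ contribute at most $m\pi/40$. Hence some member has $\Lambda\le40\,\mathbb E\Lambda$ and

$$\overline\varepsilon_K\ge\frac{m\pi}5=\frac15\min\left\{1,\frac m{2N}\right\}.$$

Both error bounds now follow from Lemma 2, since $u\ge d/21$, and $u\ge s$ when $d\ge6s+10$.

If $u\ge s$ and $p=1$, Lemma 6 lets us take $1/\eta$ polynomial in $JKd$, with degree depending only on $s$. Also, $\mathbb E\Lambda=1+Kr+2rm$ is polynomial in $Kd$. Equation (3) then gives the margin. □

**Corollary 8** If $d\ge6s+10$ or $d\ge\max\{16,\log_2K\}$, then

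$$\inf_{s\text{-sparse schemes}}\ \ \sup_{\text{separable distributions}}\overline\varepsilon_K=\Theta\left(\min\left\{1,\frac{K^2d}{sN}\right\}\right),$$

with absolute constants.

**Proof** Combine Theorems 1 and 7, noting that $K^{-21/d}\ge2^{-21}$ when $d\ge\log_2K$. □

For example, in every dimension $d\ge22$, all-pairs needs $\Theta(K^2d/\varepsilon)$ examples to guarantee a small error $\varepsilon$. The ordinary hard-margin SVM with Hamming decoding attains this rate.

The corollary also bears on the argument that sparse matrices give small binary problems. A fraction $s/K$ of the required $K^2d/(s\varepsilon)$ examples is $Kd/\varepsilon$. Thus a single classifier's share of the data is, up to a constant, as large as the sample with which the multiclass SVM solves the whole problem.

## 4. Bounds for a Fixed Margin

The exponent $a$ in Theorem 7 is large, so it is natural to ask whether unseen classes matter when the margin is a constant. With margin $\gamma$, the multiclass perceptron makes at most $2K/\gamma^2$ mistakes in any dimension. A randomly chosen iterate therefore has error at most $2K/(\gamma^2N)$.

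We show that sparse ECOCs cannot match this linear dependence on $K$. The proof combines the local indistinguishability of graphs with large girth (compare Linial, 1992) with the parity argument of Minsky and Papert (1969). We use two known families of graphs.

- For $n\ge3$ and $g\ge3$, there is an $n$-regular graph of girth at least $g$ with at most $8n^{g-2}$ vertices (Erdős and Sachs, 1963).
- For every prime $q$, there is a $(q+1)$-regular graph of girth 12 with $2(q^6-1)/(q-1)$ vertices (Benson, 1966).

**Theorem 9** For each $s\ge2$ there is $c_s>0$ such that the following holds for all sufficiently large $K$ and all $N$. For every single ECOC with an $s$-sparse matrix and a loss-based decoder, there is a distribution in $\mathbb R^K$ with margin $1/(15s)$ on which

$$\overline\varepsilon_K\ge c_s\min\left\{1,\frac{K^{1+1/(4s+1)}}N\right\}.$$

For $s=2$, the exponent of $K$ can be replaced by $6/5$.

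**Proof** Take a $2n$-regular graph of girth at least $4s+3$, and orient it so that every in-degree and out-degree is $n$. Form a graph with vertices $(v,a)$, for levels $1\le a\le8s+5$, and with an arc $(v,a+1)\to(v',a)$ for each arc $v\to v'$. Its girth is also at least $4s+3$.

Choose $n$ as large as the cited bounds allow with at most $K-1$ vertices. Then take as many disjoint copies as fit within $K-1$ vertices. The resulting graph $G$ has $m$ arcs, where $m$ is at least $K^{1+1/(4s+1)}$ times a constant depending on $s$. For $s=2$, the graphs of girth 12 with odd $q$ give $m\ge cK^{6/5}$.

Name the vertices by a uniformly random injection $\nu$ into $\{1,\dots,K-1\}$. An arc $v\to v'$ of $G$ gives the instance $(\mathbf e_{\nu(v)}+\mathbf e_{\nu(v')})/\sqrt2$ with label $\nu(v)$, where $\mathbf e_k$ is the $k$th unit vector. Each arc has probability $\pi=1/\max\{m,6N\}$. The remaining probability is on $\mathbf e_K$, with label $K$.

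For a vertex $v$ at level $a$, let $\mathbf w_{\nu(v)}=a\,\mathbf e_{\nu(v)}/(8s+5)$. Let $\mathbf w_K=\mathbf e_K$, and let the other weights be zero. The margin is at least $1/(\sqrt2(8s+5))\ge1/(15s)$.

Half of the arcs end at a level between $2s+2$ and $6s+3$. Fix such a test arc $v\to v'$, one arc entering $v$, and one arc leaving $v'$. With probability at least $1/2$, none of these three arcs occurs in training. Condition on this, and delete them.

By the girth condition, the undirected balls of radius $2s$ around $v$ and $v'$ are now disjoint induced trees, with no arc between them. Both roots have in-degree and out-degree $n-1$. All other vertices of the balls have in-degree and out-degree $n$. Hence there is an involution $\iota$ that exchanges the two rooted trees and preserves directions. Extend it to the arcs that join the balls to the rest of $G$, by pairing arcs at $z$ with arcs of the same direction at $\iota z$.

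The *depth* of a vertex in a ball is its distance from the root. All other vertices have depth $2s+1$. For $0\le t\le2s$, let $\mathcal A_t$ be the set of arcs between depths $t$ and $t+1$.

Take bits $\tau_0,\dots,\tau_{2s}$, and put $\tau_{2s+1}=0$. Modify the experiment in two ways, for each $t\le2s$:

- Rename each vertex $z$ of depth $t$ as $\nu(\iota^{\tau_t}z)$.
- Replace each training arc $f\in\mathcal A_t$ by $\iota^{\tau_t}f$.

Both operations are fixed permutations. So for each choice of bits, the modified experiment has the same law as the original one.

Let $\sigma_t=\tau_t\oplus\tau_{t+1}$, and consider a training arc $f\in\mathcal A_t$. In the modified example, the shallower endpoint has its original name. The deeper endpoint has the original name of the deeper endpoint of $\iota^{\sigma_t}f$. Thus this example depends only on $\sigma_t$, and its label is the original name of a vertex of depth $t$ or $t+1$.

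Set $\sigma_t=0$ for odd $t$, leaving the $s+1$ free bits $\sigma_0,\sigma_2,\dots,\sigma_{2s}$. The examples of any one class now depend on at most one free bit. Each score therefore depends on at most $s$ of them. The test instance does not change. Its label is $\nu(v)$ or $\nu(v')$, according as their parity $\tau_0$ is 0 or 1.

Fix $\nu$, the original training arcs and the seed. Let $\Phi(\sigma)$ be the value of Equation (1) for $\nu(v')$ minus its value for $\nu(v)$. Every summand omits a free bit, so

$$\sum_\sigma(-1)^{\tau_0}\Phi(\sigma)=0.$$

If all $2^{s+1}$ predictions were correct, every term would be nonnegative. The terms whose correct class loses ties would be positive, which is impossible. So at least one prediction is wrong. Averaging gives $\overline\varepsilon_K\ge2^{-s-3}m\pi$ for some $\nu$, and the theorem follows. □

## 5. Conclusions

We determined the minimax error of sparse ECOCs on linearly separable data, once the dimension exceeds a constant multiple of $\min\{s,\log K\}$. Limiting each classifier to $s$ classes multiplies the required number of examples by a factor of order $K/s$. The $\alpha$ vs. $\alpha$ matrices with Hamming decoding attain this rate, within a factor $O(\log s)$ if only binary labels may be used. Other matrices, other learners, real scores and other threshold decoders can improve it only by a constant.

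These are worst-case statements, and they do not contradict the good behavior of all-pairs on benchmarks with few classes. The hard distributions are those in which each class can be confused with many others. For a constant margin we proved a polynomial gap for loss-based decoding, but the exact exponent of $K$ in that regime remains open.
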